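# Recovering Metric and Probability from Expected Distance in Length Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected distance of a set merges a probability measure and a metric into one number. We ask whether the two can be separated again when both are unknown. Metrics are assumed separable, and measures have full support and a finite first moment. We prove that, among length metrics, the expected distances of finite sets determine both the metric and the measure. No compactness, completeness or smoothness is needed. A connected Riemannian manifold with a positive density is determined even among all metrics. In general the answer is negative: on five points, even the probability need not be determined.

## 1 Introduction

Lee (2006) proposed the expected distance
$$ed_{P,d}(U)=\int_\Omega d(x,U)\,dP(x)$$
as a measure of uncertainty on a metric space. He showed that it is a doubt function in the sense of Shafer (1976), constructed a product metric for it, and axiomatized its logic. That logic has no symbol for $P$ or for $d$. So it is natural to ask how much is lost. If we know the expected distance of every set, can we tell an event that is improbable from one that is far away?

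When the metric is known, there are results on recovering the measure. On finite sets, $ed$ is the $k$-median cost, or the $L^1$ quantization error function. Liu and Pagès (2020) showed that quantization error functions determine a measure on $\mathbb R^n$ with a given norm. A related result for Wasserstein distances on a given geodesic space can be found in (Alattar, Che & Lenze 2026).

An unknown metric has been recovered from other kinds of data. The laws of random distance matrices determine a metric measure space (Gromov 1999; see also Mémoli & Needham 2022). Comparisons between distances determine a geodesic metric up to scale (Le Gouic 2015). In both cases the data concern individual distances, whereas we see only averages against an unknown measure.

For finite sets, location theory studies different cost matrices with the same objective function (AlBdaiwi, Goldengorin & Sierksma 2009). There the matrix need not come from a metric. Graph theory also supplies an ambiguity. The three labelled four-cycles have the same closed neighborhoods (see Borgwardt *et al.* 2025), so their path metrics have the same expected distances under the uniform measure. I know of no earlier work on recovering both $P$ and $d$ from $ed$.

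In this paper, we first represent expected distance by a random ball whose center and radius are hidden. We then give a five-point example in which the probability is not determined, and show that a Riemannian manifold with a positive density is determined. Our main result is Theorem 5: two separable length spaces with fully supported measures and the same finite expected distances coincide. It covers networks, fractal trees and infinite-dimensional spaces, and the measures may be singular or atomic. It also holds for a class of 1-bounded metrics that is closed under Lee's product.

## 2 Expected distance and its mass

Throughout, $\Omega$ has at least two points.

**Definition 1.** *A structure on $\Omega$ is a pair $(P,d)$, where $d$ is a separable metric and $P$ is a Borel probability measure of full support with $\int d(x,z)\,dP(x)<\infty$ for all $z$. Two structures are equivalent if their expected distances agree on all nonempty finite sets.*

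Full support is assumed because distances between points outside the support never enter $ed$.

**Lemma 1.** *Equivalent structures have the same topology, and the same expected distance on every nonempty set.*

*Proof.* By dominated convergence the expected distances agree on countable sets. By full support, $a\in\overline U$ if and only if $ed(U\cup\{a\})=ed(U)$. So countable sets have the same closures, and these closures determine a metric topology. Finally, every set has a countable dense subset. □

The *ball* $B_d(x,r)$ is the closure of $\{y:d(x,y)<r\}$, and $B_d(x,0)=\{x\}$. Let $\mathcal B$ consist of the closures of nonempty open sets, other than $\Omega$ itself. We give $\mathcal B$ the $\sigma$-algebra generated by the events $\{A:a\in A\}$, $a\in\Omega$.

Fix a countable dense set $D\subset\Omega$. Each $A\in\mathcal B$ is the closure of $A\cap D$. Hence its diameter, its distance from a fixed set, and its inclusion relations with a fixed ball are measurable. The relation $a\in B_d(x,r)$ is Borel in $(x,r)$, since it can also be tested on $D$.

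**Definition 2.** *The mass of $(P,d)$ is the measure on $\mathcal B$ given by*
$$m(\mathcal E)=\int_\Omega \big|\{r>0: B_d(x,r)\in\mathcal E\}\big|\,dP(x),$$
*where $|\cdot|$ is Lebesgue measure.*

On a finite set this is the Möbius mass in (Lee 2006, Theorem 5), restricted to proper subsets. The next lemma is the usual uniqueness argument for random sets (Matheron 1975).

**Lemma 2.** *For nonempty countable $U$ we have $ed(U)=m\{A:A\cap U=\emptyset\}$. Equivalent structures have the same mass.*

*Proof.* The ball $B_d(x,r)$ misses $U$ if $r<d(x,U)$ and meets it if $r>d(x,U)$. This gives the formula. For nonempty finite $U$, the events $\{A\cap U=\emptyset\}$ have finite mass and form a generating $\pi$-system. Those with $U=\{a\}$, $a\in D$, cover $\mathcal B$. So their masses determine $m$. □

A *length metric* is one in which distance is the infimum of the lengths of paths (Burago, Burago & Ivanov 2001). For such a metric, $B_d(c,t)=\{y:d(c,y)\le t\}$ and
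$$d(x,B_d(c,t))=(d(x,c)-t)_+ . \tag{1}$$
In particular, the Hausdorff distance between $B_d(c,t)$ and $B_d(c',t')$ is at most $d(c,c')+|t-t'|$.

## 3 Structures that cannot be recovered

The probability is undetermined on a whole open set of five-point structures.

**Theorem 3.** *Let $\Omega=\{0,1,2,3,4\}$, let $P$ have positive weights $p_i$, and suppose*
$$\tfrac12<d_{01}<d_{23}<d_{12}<d_{13}<d_{02}<d_{34}<d_{03}<d_{24}<d_{14}<d_{04}<1. \tag{2}$$
*There is a nondegenerate line segment of probability measures through $P$ such that each $Q$ on it has a 1-bounded metric $\rho$ with $(Q,\rho)$ equivalent to $(P,d)$.*

*Proof.* Define thirteen numbers:
$$\begin{gathered}
N_0=p_0d_{01},\quad N_1=p_1d_{01},\quad N_2=p_2d_{23},\quad N_3=p_3d_{23},\\
J_0=p_2d_{02}+p_3d_{34},\quad J_1=p_2d_{12}+p_3d_{13},\quad J_j=p_0d_{0j}+p_1d_{1j}\ \ (j=2,3),\\
K_j=p_4d_{j4}\ \ (j=1,2,3),\qquad e_0=ed(\{0\}),\qquad e_4=ed(\{4\}).
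\end{gathered}$$
By (2), the balls around the five points acquire their elements in the orders $01234$, $10234$, $23104$, $32140$ and $43210$. So the singletons have masses $N_0,N_1,N_2,N_3,K_3$, and the other proper balls have the following masses.

| ball | mass | ball | mass |
|---|---|---|---|
| $01$ | $J_2-N_0-N_1$ | $123$ | $J_0-J_1$ |
| $23$ | $J_1-N_2-N_3$ | $234$ | $K_1-K_2$ |
| $34$ | $K_2-K_3$ | $0123$ | $e_4-J_3-J_0$ |
| $012$ | $J_3-J_2$ | $1234$ | $e_0-N_1-J_0-K_1$ |

By Lemma 2, it is enough to preserve (2) and the thirteen numbers. Expanding the definitions gives the identity
$$p_4e_4=p_0(e_0-N_1)+p_1(J_1+K_1)+p_2(K_2-J_2)+p_3(K_3-J_3). \tag{3}$$

Hold the thirteen numbers fixed. Consider the vectors $q$ that satisfy (3) in place of $p$, together with $q_0p_1=q_1p_0$, $q_2p_3=q_3p_2$ and $\sum q_i=1$. These are four linear equations in five unknowns, so their solutions contain a line through $p$. For $q$ on this line and near $p$, choose successively
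$$\rho_{01},\ \rho_{23},\ \rho_{14},\ \rho_{24},\ \rho_{34},\ \rho_{02},\ \rho_{12},\ \rho_{13},\ \rho_{03},\ \rho_{04}$$
so as to preserve $N_0,N_2,K_1,K_2,K_3,J_0,J_2,J_1,J_3,e_0$. Each step is a linear equation in one new unknown with a positive coefficient. The ratio conditions preserve $N_1$ and $N_3$, and (3) preserves $e_4$.

Since $\rho\to d$ as $q\to p$, condition (2) persists near $p$. It implies the triangle inequality. □

Connectedness does not restore uniqueness, nor does closeness to a length metric.

**Example 1.** *Let $P$ be uniform on $[0,1]$, and let $d(x,y)=\phi(|x-y|)$ with $\phi(t)=t/(1+\eta t)$ and $\eta>0$. Then $(P,d)$ is equivalent to $(P,\rho)$ for some metric $\rho\ne d$.*

To see this, take nonzero smooth functions $u,v$ of integral zero, supported in $(0,\frac14)$ and $(\frac34,1)$ respectively. Put $H(x,y)=u(x)v(y)+u(y)v(x)$ and $\rho=d+\epsilon H$. With $s=|x-y|$ and $t=|y-z|$, and since $H(y,y)=0$,
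$$\begin{aligned}
d(x,y)+d(y,z)-d(x,z)&\ge st\min_{[0,2]}|\phi''|,\\
|H(x,y)+H(y,z)-H(x,z)|&\le st\max|\partial_1\partial_2H|.
\end{aligned}$$
So for small $\epsilon>0$, $\rho$ is a metric, and $\rho(x,\cdot)$ increases on either side as we move away from $x$.

Let $U$ be finite. For $x\le\frac14$, the difference $\rho(x,U)-d(x,U)$ equals $\epsilon u(x)v(\min U)$ if $U\subset[\frac34,1]$, and is zero otherwise. Its integral over $[0,\frac14]$ therefore vanishes. The interval $[\frac34,1]$ is symmetric, and in between the difference is zero.

## 4 Recovery on Riemannian manifolds

In this section the competing structure is arbitrary.

**Theorem 4.** *Let $\Omega$ be a connected Riemannian manifold, possibly with boundary, with Riemannian distance $d$. Let $(P,d)$ be a structure in which $P$ has an almost everywhere positive density. If $(Q,\rho)$ is any equivalent structure, then $Q=P$ and $\rho=d$.*

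*Proof.* Write $\operatorname{osc}_U f=\sup_Uf-\inf_Uf$. For nonempty $U$ we have
$$\int\operatorname{osc}_U d(x,\cdot)\,dP(x)=\int\operatorname{osc}_U\rho(x,\cdot)\,dQ(x)\le\operatorname{diam}_\rho U. \tag{4}$$
Indeed, both integrals equal the mass of the sets that meet a fixed countable dense subset of $U$ without containing it.

Let $\tau_R(c)$ be the length of the interval $\{t>0:\operatorname{diam}_\rho B_d(c,t)\le2R\}$. By (1) and (4),
$$\operatorname{diam}_\rho B_d(c,t)\ge t\,\big(1-P(B_d(c,t))\big).$$
Since $P$ has no atoms, $P(B_d(c,t))^2\le (P\times P)\{d\le 2t\}\to0$ as $t\to0$. Hence for small $R$ we have $\tau_R(c)\le4R$ for all $c$. Put $\theta(c)=\limsup_n n\,\tau_{1/n}(c)$. For any $\sigma\ge0$,
$$\operatorname{diam}_\rho B_d(c,t)\ge2\sigma t+o(t)\quad\text{implies}\quad\sigma\,\theta(c)\le1. \tag{5}$$

Let $S$ be nonempty and closed, and consider the event $\mathcal E=\{A:\operatorname{diam}_\rho A\le2R,\ d(A,S)=0\}$. Computing its mass in the two structures gives, for small $R$,
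$$R\,Q(S)\le m(\mathcal E)\le\int_{\{d(c,S)\le4R\}}\tau_R(c)\,dP(c).$$
By the reverse Fatou lemma, $Q(S)\le\int_S\theta\,dP$.

If $f$ is differentiable at an interior point $c$, its oscillation on $B_d(c,t)$ is $2t|\nabla f(c)|+o(t)$. By Rademacher's and Fubini's theorems, for almost every $c$ the function $d(x,\cdot)$ is differentiable at $c$ for almost every $x$. Its gradient has norm one by (1). So (4), dominated convergence and (5) give $\theta\le1$ almost everywhere. Thus $Q\le P$ on closed sets, and therefore $Q=P$. Taking $S=\Omega$ shows that $\theta=1$ almost everywhere.

Now let $V=B_\rho(z,\epsilon)$ and $f(y)=Q(V)^{-1}\int_V\rho(x,y)\,dQ(x)$. Applying the equality in (4) to two-point sets shows that $f$ is Lipschitz for $d$. It is also 1-Lipschitz for $\rho$, so (5) gives $|\nabla f|\le1$ almost everywhere. Hence $f$ is 1-Lipschitz for the Riemannian distance. Letting $\epsilon\to0$, we get $\rho(z,\cdot)\le d(z,\cdot)$. These two continuous functions have the same integral against the fully supported measure $P$, so they are equal. □

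## 5 Recovery on length spaces

### 5.1 Statement and notation

**Theorem 5.** *Let $d$ and $\rho$ be separable length metrics on $\Omega$, with fully supported Borel probability measures $P$ and $Q$ respectively. Suppose that one of the following holds.*

*(a) $(P,d)$ and $(Q,\rho)$ have finite first moments and are equivalent.*

*(b) $(P,1-e^{-d})$ and $(Q,1-e^{-\rho})$ are equivalent.*

*Then $d=\rho$ and $P=Q$.*

Case (b) is the one suited to product spaces. Lee's product of metrics $\delta_i$ is $1-\prod_i(1-\delta_i)$. For $\delta_i=1-e^{-d_i}$ it equals $1-e^{-\sum d_i}$, and $\sum d_i$ is again a length metric.

The argument of Section 4 does not apply here. Distance functions have no derivatives, geodesics may not extend, and one ball may have many centers and radii. Instead we show that the metrics are bi-Lipschitz, and that an optimal constant larger than one can be improved. This overall plan is familiar from other uniqueness proofs for metrics (e.g. Gwynne & Miller 2021).

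Put $\kappa=0$ in case (a) and $\kappa=1$ in case (b), and let $w(r)=e^{-\kappa r}$. For measurable $\psi:\mathcal B\to[0,1]$ and nonempty $U$, define
$$\begin{aligned}
F_\psi(U)&=\int_\Omega\int_0^{d(x,U)}\psi(B_d(x,r))\,w(r)\,dr\,dP(x)\\
&=\int_\Omega\int_0^{\rho(x,U)}\psi(B_\rho(x,r))\,w(r)\,dr\,dQ(x).
\end{aligned}$$
The two expressions agree by Lemma 2. Each is the integral of $\psi$, against the common mass, over the sets that miss a countable dense subset of $U$. Note that $F_\psi(U)$ decreases as $U$ grows.

For $\psi=1$ we obtain the common expected distance, which we denote by $F$. We omit braces around singletons. The function
$$g(z)=\int w(d(x,z))\,dP(x)=1-\kappa F(z)=\int w(\rho(x,z))\,dQ(x)$$
is positive and continuous.

Call $z$ *regular* if $Q(\{z\})=0$. Regular points are dense, because balls of positive radius are uncountable.

### 5.2 Small balls

**Lemma 6.** *If $0<t'<t$ and $B_d(c,t)\ne\Omega$, there are $c'$ and $s>0$ with*
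$$B_d(c,t')\subset B_\rho(c',s)\subset B_d(c,t).$$

*Proof.* The event that $A$ lies between the two $d$-balls contains $B_d(x,r)$ for all $x$ near $c$ and $r$ near $(t+t')/2$. So it has positive mass. Computing that mass with $Q$ shows that it contains a $\rho$-ball. □

**Lemma 7.** *Let $z$ be regular and $0<\eta<1$. There is an open neighborhood $V\ne\Omega$ of $z$ such that*

1. *$F(c)-F(U)\le(1+\eta)g(z)\,t$ whenever $c\in U\subset V\cap B_d(c,t)$;*
2. *$F(c)-F(B_\rho(c,s))\ge(1-\eta)g(z)\,s$ whenever $B_\rho(c,s)\subset V$.*

*Proof.* In part 1 we may assume $t\le\operatorname{diam}_dV$. Since $d(x,U)\ge d(x,c)-t$, the left side is at most $te^tg(c)$. In part 2, each $x$ outside the ball contributes at least $s\,w(\rho(x,c))$ by (1). So the left side is at least $s(g(c)-Q(V))$. Both claims follow when $V$ is small. □

**Lemma 8.** *We have $d/16\le\rho\le16d$.*

*Proof.* Let $z$ be regular, and take $V$ from Lemma 7 with $\eta=1/3$. Let $t=d(z,y)>0$ be so small that $B_d(z,2t)\subset V$. Lemma 6 gives
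$$B_d(z,t)\subset B_\rho(c,s)\subset B_d(z,2t)\subset B_d(c,4t).$$
The two parts of Lemma 7 give $s\le8t$. Hence $\rho(z,y)\le2s\le16\,d(z,y)$.

Now let $\gamma:[0,\ell]\to\Omega$ be a path parametrized by $d$-length, and put $u(\tau)=\rho(\gamma(0),\gamma(\tau))$. Let $T_n$ be the set of $\tau$ such that $|u(\sigma)-u(\tau)|\le16|\sigma-\tau|$ whenever $|\sigma-\tau|\le\ell/n$. These sets are closed and increase with $n$. Cutting $[0,\ell]$ into $n$ equal parts shows that $|u(T_n)|\le16\ell$.

If $\tau$ lies in no $T_n$, then $\gamma(\tau)$ is an atom of $Q$, so $u(\tau)$ lies in a fixed countable set. Since the range of $u$ contains $[0,u(\ell)]$, we get $u(\ell)\le16\ell$. Thus $\rho\le16d$, and the other inequality is symmetric. □

### 5.3 Test functions and chains

**Definition 3.** *A test function is a $[0,1]$-valued function $\psi$ of nonempty closed bounded sets that vanishes on singletons, is 1-Lipschitz for the Hausdorff distance of $\rho$, and is measurable on the bounded members of $\mathcal B$. For such a function we put*
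$$\begin{aligned}
\alpha_z(\psi)&=\int\psi\big(B_d(x,d(x,z))\big)\,w(d(x,z))\,dP(x),\\
\beta_z(\psi)&=\int\psi\big(B_\rho(x,\rho(x,z))\big)\,w(\rho(x,z))\,dQ(x).
\end{aligned}$$

These numbers lie in $[0,1]$. They describe the balls that just reach $z$ in each structure. We often omit the argument $\psi$. Constants in $O(\cdot)$ never depend on the test function, the points or the radii.

The function $r\mapsto\psi(B_d(x,r))w(r)$, extended by zero to $r<0$, is 17-Lipschitz by Lemma 8. The same holds for $\rho$-balls. Together with (1), this gives
$$|\alpha_y-\alpha_z|+|\beta_y-\beta_z|=O(d(y,z)), \tag{6}$$
$$\begin{aligned}
F_\psi(c)-F_\psi(B_d(c,t))&=t\alpha_c+O(t^2),\\
F_\psi(c)-F_\psi(B_\rho(c,t))&=t\beta_c+O(t^2),
\end{aligned}\tag{7}$$
$$|F_\psi(y)-F_\psi(z)|\le\min\{d(y,z)\alpha_z,\ \rho(y,z)\beta_z\}+O(d(y,z)^2). \tag{8}$$

The next lemma is a converse to (8). Its hypothesis bounds the increments of $F_\psi$ from one side only.

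**Lemma 9.** *Fix $z\in\Omega$ and $\ell,\lambda>0$. For each $n$, let $h=\ell/n$ and let $z=z_0,z_1,\dots,z_n$ be points, depending on $n$, such that*
$$F_\psi(z_{i+1})-F_\psi(z_i)\le\lambda h\,\beta_{z_i}(\psi)+O(h^2)$$
*uniformly in $n$, $i$ and the test function $\psi$. Then $\limsup_n\rho(z,z_n)\le\lambda\ell$.*

*Proof.* We use the test functions
$$\psi_i(A)=\min\Big\{1,\ \tfrac12\operatorname{diam}_\rho A,\ \big(\rho(z_n,A)-\lambda(n-i)h\big)_+\Big\}.$$
Let $k_i(x,r)=\psi_i(B_\rho(x,r))w(r)$. By (1), the last entry of the minimum is then $(\rho(x,z_n)-r-\lambda(n-i)h)_+$. Therefore $k_i(x,r)=0$ for $r\ge\rho(x,z_n)$, and
$$k_{i+1}(x,r+\lambda h)\ge e^{-\lambda h}k_i(x,r).$$
Put
$$E_i=F_{\psi_i}(z_n)-F_{\psi_i}(z_i)=\int_\Omega\int_{\rho(x,z_i)}^\infty k_i(x,r)\,dr\,dQ(x).$$
Applying the hypothesis to $\psi_{i+1}$, and using that $k_{i+1}$ is Lipschitz in $r$, we get
$$\begin{aligned}
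E_{i+1}&\ge\int_\Omega\int_{\rho(x,z_i)}^\infty k_{i+1}\,dr\,dQ-\lambda h\,\beta_{z_i}(\psi_{i+1})-O(h^2)\\
&\ge\int_\Omega\int_{\rho(x,z_i)+\lambda h}^\infty k_{i+1}\,dr\,dQ-O(h^2)\\
&\ge e^{-\lambda h}E_i-O(h^2).
\end{aligned}$$
Since $E_n=0$, it follows that $E_0\le e^{\lambda\ell}\,n\,O(h^2)$, which tends to zero.

Suppose that $\rho(z,z_n)\ge\lambda\ell+4\delta$, where $0<\delta\le1$. Take $\rho(x,z)\le\delta$ and $\delta\le r\le2\delta$. The last entry in $\psi_0(B_\rho(x,r))$ is at least $\delta$. The ball misses $z_n$, so by connectedness of $\Omega$ its diameter is at least $r$. Thus
$$E_0\ge\tfrac12e^{-2}\delta^2\,Q(B_\rho(z,\delta))>0.$$
This bound does not depend on $n$, so the supposition holds for only finitely many $n$. □

### 5.4 Uniqueness

*Proof of Theorem 5.* Let $L\le16$ be the least constant with $\rho\le Ld$, and suppose that $L>1$. From now on, constants may depend on $L$. Put
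$$\eta=\frac{L-1}{2L+1},\qquad C=\frac4\eta,\qquad K=1+\frac CL.$$

Fix a regular point $z$ and a small $\ell>0$, and let $h=\ell/n$. By applying Lemma 10 below $n$ times, we obtain points $z=z_0,\dots,z_n$ with $d(z_i,z_{i+1})\le h$ such that, for every test function,
$$F_\psi(z_{i+1})-F_\psi(z_i)\le h\,(C\beta_{z_i}-K\alpha_{z_i})+O(h^2). \tag{9}$$
By (8), the same difference is at most $h\alpha_{z_i}+O(h^2)$. Adding $K$ times this inequality to (9) eliminates $\alpha$ and gives the hypothesis of Lemma 9 with
$$\lambda=\frac{C}{1+K}<L.$$
Hence $\limsup_n\rho(z,z_n)\le\lambda\ell$.

Next we sum (9) using (6), and bound the sum from below using (8):
$$-\rho(z,z_n)\,\beta_z-O(\ell^2)\le F_\psi(z_n)-F_\psi(z)\le\ell\,(C\beta_z-K\alpha_z)+O(\ell^2).$$
Let $n\to\infty$, divide by $\ell$, and let $\ell\to0$. We obtain
$$\alpha_z\le L'\beta_z,\qquad\text{where } L'=\frac{C+\lambda}{K}<\frac{C+L}{K}=L. \tag{10}$$
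The constant $L'$ does not depend on $z$ or $\psi$. By (6) and the density of regular points, (10) holds at every point.

Now join any two points $y,y'$ by a path of $d$-length $\ell$. Divide it by points $y_0,\dots,y_n$ into pieces of length $h=\ell/n$. By (8) and (10),
$$F_\psi(y_{i+1})-F_\psi(y_i)\le L'h\,\beta_{y_i}+O(h^2).$$
Lemma 9 gives $\rho(y,y')\le L'\ell$. So $\rho\le L'd$, contrary to the choice of $L$. Therefore $\rho\le d$, and by symmetry $\rho=d$.

It remains to recover the measure. For nonempty closed $U$, let $U^t=\{x:d(x,U)\le t\}$. In a length space $d(x,U^t)=(d(x,U)-t)_+$. By dominated convergence,
$$\lim_{t\downarrow0}\frac{F(U)-F(U^t)}{t}=\int_{\Omega\setminus U}w(d(x,U))\,dP(x)=1-\kappa F(U)-P(U).$$
The same formula holds with $Q$. So $P$ and $Q$ agree on closed sets, and $P=Q$. □

**Lemma 10.** *Let $L>1$, $\eta$, $C$ and $K$ be as above, and let $z$ be regular. There is $\ell_0>0$ with the following property. For every $a\in B_d(z,\ell_0)$ and $0<h\le\ell_0$, there is one point $b\in B_d(a,h)$ such that, for all test functions,*
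$$F_\psi(b)-F_\psi(a)\le h\,(C\beta_a-K\alpha_a)+O(h^2).$$
*The implied constant depends only on $L$.*

*Proof.* Take $V$ from Lemma 7 for this $\eta$, and choose $\ell_0$ with $B_d(z,2\ell_0)\subset V$. We construct nested balls, using the two metrics in turn.

Start with $c_0=a$ and $t_0=h$. Given $B_j=B_d(c_j,t_j)$, choose $0<t_j'<t_j$ with $t_j-t_j'\le2^{-j}h^2$. By Lemma 6 there is a ball $A_j=B_\rho(c_{j+1},s_j)$ with
$$B_d(c_j,t_j')\subset A_j\subset B_j.$$
Set $t_{j+1}=s_j/L$. Since $\rho\le Ld$, we have $B_{j+1}\subset A_j\subset B_j\subset V$.

We first bound the radii. The balls $A_j$ and $B_{j+1}$ have the same center, so Lemma 7 gives
$$\begin{aligned}
F(B_{j+1})-F(B_j)&\ge F(B_{j+1})-F(A_j)\\
&\ge\Big(1-\eta-\frac{1+\eta}{L}\Big)g(z)\,s_j=\eta\,g(z)\,s_j.
\end{aligned}$$
On the other hand, $c_j\in B_0\subset B_d(c_j,2h)$, so the same lemma gives
$$F(B_j)-F(B_0)\le F(c_j)-F(B_0)\le4g(z)\,h.$$
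Therefore
$$\sum_{j\ge0}s_j\le Ch. \tag{11}$$
In particular $t_j\to0$. Choose $N$ with $t_N\le h^2$, and let $b=c_N$. This point was chosen without reference to a test function.

Now we follow $F_\psi$ along the nested balls. From (1), (6), (7) and (11),
$$\begin{aligned}
F_\psi(B_0)-F_\psi(a)&=-h\alpha_a+O(h^2),\\
F_\psi(A_j)-F_\psi(B_j)&\le t_j-t_j'\le2^{-j}h^2,\\
F_\psi(B_{j+1})-F_\psi(A_j)&=s_j(\beta_a-\alpha_a/L)+O(hs_j),\\
F_\psi(b)-F_\psi(B_N)&\le t_N\le h^2.
\end{aligned}$$
Adding these gives
$$F_\psi(b)-F_\psi(a)\le-h\alpha_a+\Big(\sum_{j<N}s_j\Big)(\beta_a-\alpha_a/L)+O(h^2).$$
Finally, $B_d(a,t/L)\subset B_\rho(a,t)$ for all $t$, so (7) shows that $\beta_a-\alpha_a/L\ge0$. We may thus replace the sum by $Ch$, which proves the lemma. □

### 5.5 Inference from finitely many values

On a compact space, with a bound on the competing metrics, finitely many approximate values suffice.

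**Theorem 11.** *Let $(\Omega,d)$ be a compact length space, let $P$ have full support, and let $M\ge1$ and $\epsilon>0$. There are nonempty finite sets $U_1,\dots,U_N$ and $\delta>0$ with the following property. If $\rho\le Md$ is a length metric, $Q$ is a Borel probability measure, and*
$$|ed_{Q,\rho}(U_i)-ed_{P,d}(U_i)|<\delta\qquad(1\le i\le N),$$
*then $\sup|\rho-d|<\epsilon$ and the Prokhorov distance between $P$ and $Q$ is less than $\epsilon$.*

*Proof.* Otherwise there is a sequence $(Q_n,\rho_n)$ that violates the conclusion, although its expected distances converge to $ed_{P,d}$ on every nonempty finite subset of $D$. By the theorems of Arzelà–Ascoli and Prokhorov, we may assume that $\rho_n\to\rho$ uniformly and $Q_n\to Q$ weakly. Approximating sets by finite subsets of $D$ gives $\int\rho(x,U)\,dQ=ed_{P,d}(U)$ for every nonempty $U$.

Since $ed_{P,d}(\{a,b\})<ed_{P,d}(\{a\})$ for $a\ne b$, the limit $\rho$ is a metric. By compactness it induces the topology of $d$. Each $\rho_n$ has midpoints, so $\rho$ does too, and a complete metric with midpoints is a length metric. For every nonempty open $V\ne\Omega$ we have $ed_{P,d}(\Omega\setminus V)>0$, so $Q(V)>0$. Theorem 5 now gives $(Q,\rho)=(P,d)$, a contradiction. □

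## 6 Discussion

Among separable length spaces with fully supported measures, passing from a probability and a metric to their expected distance function loses no information. In particular, a bijection between two such spaces that preserves finite expected distances is a measure-preserving isometry. If primitive propositions name the sets $U_i$, the inequalities in Theorem 11 form a single formula of Lee's logic. Theorem 3 and Example 1 show that the length assumption cannot simply be dropped.

Some questions are left open. Theorem 5 assumes that both metrics are length metrics, and Theorem 4 removes the assumption on the second only for manifolds with a positive density. I do not know whether it can always be removed. Our proofs also use finite sets of unbounded size, whereas sets of bounded size suffice for a known norm on $\mathbb R^n$ (Liu & Pagès 2020). Finally, Theorem 11 gives no estimate for $N$ or $\delta$.
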